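\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\emp}{\widehat{\mu}^N}
\newcommand{\PO}{\mathcal{P}(\Omega)}
\newcommand{\LO}{\mathbb{L}_{\Omega}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\title{Global Convergence of Multi-Agent Proximal\\ Coverage Algorithms at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krishnan and Mart\'inez introduced a coverage algorithm in which each of $N$ agents solves a proximal problem for its own position. Their guarantees for a finite team are local. We show that the same update is globally convergent when the agents apply it one at a time. For every target probability measure on a compact convex subset of $\real^d$, $d\ge2$, every initial configuration and every step size, the squared Wasserstein distance to the target decays geometrically until it is of order $N^{-2/d}$. This takes $O(\log N)$ updates per agent, and the order $N^{-2/d}$ is optimal. The result extends to objectives with a smooth, strongly convex lift to random variables, and it adapts to targets that can be approximated at a faster rate. Without strong convexity we obtain global convergence at a slower rate. In contrast, local minimizers can have an error that does not decrease with $N$, and Lloyd's algorithm can miss the optimal order forever, even from a random start. The proof rests on an inequality that compares the gain available to single agents with the gain of a macroscopic proximal step.
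\end{abstract}

\section{Introduction}

A coverage algorithm arranges a team of mobile agents so that it reproduces a prescribed spatial distribution~\cite{CMKB,Cortes}. For a large team the task is naturally posed in the space of probability measures, where descent methods can reach the global optimum. The algorithm, however, is run by finitely many agents. A measure can split its mass between two destinations, while an agent cannot, and the finite problem has poor critical points that have no macroscopic counterpart. The question is how much of the macroscopic guarantee a finite team can keep.

Krishnan and Mart\'inez~\cite{KM} address this question with an algorithm in which each agent minimizes the team objective plus a quadratic penalty on its own displacement. Their goal is convergence of the empirical measure to the target as time and team size both grow. Their results for a finite team assert convergence to a critical point \cite[Theorem~4]{KM} and, for the squared Wasserstein distance, to a local minimizer \cite[Theorem~5]{KM}. Convergence to the target is asserted only after the limit $N\to\infty$ has been taken, and no rate is given. We replace these conclusions by a global bound that holds for each $N$ and at each time.

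\textbf{Related work.}
At the macroscopic scale, proximal descent in the Wasserstein space goes back to~\cite{JKO}, and its theory for convex functionals is developed in~\cite{AGS}. In dimension at least two, a continuous geodesically convex functional on the Wasserstein space is convex along all couplings~\cite{CSS}, and hence convex in the agent positions. The transport cost to a target is in general not such a functional, and this is the source of the difficulty.

At the microscopic scale, the usual method for minimizing the squared distance $W_2^2$ to a target is Lloyd's algorithm with cells of equal mass~\cite{Cortes}. Its iterates converge to a critical point under an analyticity assumption on the density~\cite{PCP}. The closest quantitative results that we know are those of M\'erigot, Santambrogio and Sarrazin~\cite{MSS}. They show that one Lloyd step gives $W_2^2=O(N^{-1/d})$ if the initial positions are separated by a distance of order $N^{-1/d}$, and $O(N^{-1/(2d-1)})$ if they are sampled independently from a bounded density. Their bound for gradient descent is of order about $N^{-1/d^2}$. Configurations with error $O(N^{-2/d})$ exist for every compactly supported target when $d\ge3$~\cite{Chevallier}, and \cite[Section~5]{MSS} leaves open the gap between this order and the remainder in their Polyak--\L ojasiewicz inequality. The estimate of~\cite{MSS} and its separation hypothesis also underlie the recent particle scheme of~\cite{GGK}. For regular positive densities, \cite{GGZ} adds Langevin noise and proves that, for fixed $N$, the best value visited tends to the global minimum.

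Our proof uses several known ideas. Relocating one center and rerouting its demand is the basic move in the analysis of local search for facility location and clustering~\cite{KPR,Kanungo}. Here every agent must keep exactly the same mass, and it pays for its displacement. We parametrize monotone sets as Minty did~\cite{Minty}. We bound a sum of powers of lengths by packing nearly empty regions, as is done for minimal trees~\cite{GP}, and we use monotonicity around the midpoint of a transport segment, as in~\cite{BJR}. The passage from average gains to rates is the standard one for coordinate descent~\cite{Nesterov}.

\textbf{Contributions.}
Our main result is Theorem~\ref{thm:main}. For the squared Wasserstein distance to a target $\mu^\star$ on a convex domain of diameter $D$, it states that after $k$ single-agent updates
\begin{equation}\label{eq:headline}
\Ex\,W_2^2\big(\emp_{\bx(k)},\mu^\star\big)\le e^{-\theta k/(9N)}\,W_2^2\big(\emp_{\bx(0)},\mu^\star\big)+C_0\,\theta^{-4}D^2N^{-2/d}.
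\end{equation}
Here $\emp_{\bx}$ is the empirical measure of the agents, $\theta\in(0,1)$ is determined by the step size, and $C_0$ is an absolute constant. The active agent is drawn uniformly, or else chosen greedily, in which case the bound is deterministic. Nothing is assumed about the target or the initial positions. The target may be singular, and all agents may start at one point.

We also (i) treat a class of objectives that includes smooth convex transport costs together with convex potential and interaction terms, (ii) compare the outcome with the best deployments for the given objective, and (iii) show that neither local minimality nor Lloyd's algorithm can give the order in~\eqref{eq:headline}.

We depart from~\cite{KM} in two ways. We use no smoothing kernel, as in their Theorem~5 but unlike their Theorem~4. We also let the agents move in turn. Some change of this second kind is necessary, since Proposition~\ref{prop:cycle} shows that simultaneous updates can fail to converge for every step size. When they do converge, our error bounds apply to the limit.

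\textbf{Paper outline.}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} the assumptions. Section~\ref{sec:descent} proves the inequality that links the two scales. Section~\ref{sec:algorithms} derives the convergence theorems, and Section~\ref{sec:coverage} applies them to load-balancing coverage. Lemmas and propositions are proved in the Appendix.

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $B_r(z)$ for the closed ball of radius $r$ about $z$, and $\PO$ for the Borel probability measures on $\Omega$. The relation $X\sim\mu$ means that the random variable $X$ has law $\mu$. For a configuration $\bx=(x_1,\dots,x_N)$, the configuration with $x_i$ replaced by $z$ is $(z,\bx_{-i})$. Coincident agents are counted with multiplicity. The least number of balls of radius $r$ that cover a set $S$ is $\mathcal N(S,r)$.

\section{Coverage optimization problem}\label{sec:problem}

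Let $d\ge2$, and let $\Omega\subset\real^d$ be compact and convex with diameter $D>0$. A configuration $\bx\in\Omega^N$ is represented at the macroscopic scale by $\emp_{\bx}=\frac1N\sum_i\delta_{x_i}$. Given an objective $F:\PO\to\real$ with minimum value $F^\star$, we set
\[
F^N(\bx)=F(\emp_{\bx}),\qquad E(\bx)=F^N(\bx)-F^\star,\qquad E_N^\star=\min_{\Omega^N}F^N-F^\star .
\]
Thus $E$ is measured from the macroscopic optimum, and $E_N^\star$ is the part of it that no team of $N$ agents can avoid. We want to bring $E$ down to the order of $E_N^\star$ from an arbitrary configuration.

\textit{Examples of objectives.}
Let $f:[0,\infty)\to\real$ have a Lipschitz derivative, with $f(0)=f'(0)=0$ and $0\le m\le f''\le l$ almost everywhere. The associated transport cost is
\begin{equation}\label{eq:Cf}
C_f(\mu,\nu)=\min_{\gamma}\int f(|x-y|)\,d\gamma(x,y),
\end{equation}
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. The choice $f(t)=t^2$ gives $W_2^2$. Our main example is $F=C_f(\cdot,\nu)$ for an arbitrary target $\nu\in\PO$. One may add an attraction $\int v(|x-a|)\,d\mu(x)$ to a point $a\in\Omega$ and a cohesion term $\iint w(|x-x'|)\,d\mu(x)\,d\mu(x')$, where $v$ and $w$ are functions of the same kind as $f$.

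\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Optimal transport from a finite team}

For $\sigma\in\PO$, write $H_\sigma(\bx)=W_2^2(\emp_{\bx},\sigma)$. An \emph{allocation} of $\sigma$ is a family $\pi_1,\dots,\pi_N\in\PO$ with $\sum_i\pi_i=N\sigma$. We also view it as one measure $\pi$, of total mass $N$, on the pairs $(i,y)$. Then
\[
NH_\sigma(\bx)=\min_\pi\int|y-x_i|^2\,d\pi(i,y).
\]
The \emph{centroid} of agent $i$ is $b_i=\int y\,d\pi_i(y)\in\Omega$.

The support $\Gamma=\{(i,y):y\in\supp\pi_i\}$ of an optimal allocation is cyclically monotone \cite[Theorem~1.38]{San}. This means that permuting the points $y$ among finitely many pairs of $\Gamma$ cannot increase the sum of the products $\langle x_i,y\rangle$. In particular,
\begin{equation}\label{eq:mono}
\langle x_j-x_i,\,y'-y\rangle\ge0\qquad\text{for all }(i,y),(j,y')\in\Gamma .
\end{equation}
Averaging over $y'\sim\pi_j$ and expanding gives, for $(i,y)\in\Gamma$ and any agent $j$,
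\begin{equation}\label{eq:ball}
\langle x_j-x_i,\,b_j-x_j\rangle\ \ge\ \frac{|y-x_i|^2}{4}-\Big|x_j-\frac{x_i+y}{2}\Big|^2 .
\end{equation}

\subsection{Regularity of the objective}

Following the lifting idea of Lions (see~\cite{CSS}), we state regularity in terms of random variables. Let $\mathbb L=L^2([0,1];\real^d)$, with norm $\|\cdot\|$, and let $\LO$ be the set of its elements with values in $\Omega$.

\begin{assumption}[\textbf{\emph{Smooth convex lift}}]\label{ass:lift}
There are constants $l>0$ and $0\le m\le l$, and maps $\Phi:\LO\to\real$ and $\nabla\Phi:\LO\to\mathbb L$, such that:

\textup{(i)} $F(\mu)=\inf\{\Phi(X):X\sim\mu\}$ for all $\mu\in\PO$;

\textup{(ii)} for all $X,X'\in\LO$,
\[
\frac m2\|X'-X\|^2\le\Phi(X')-\Phi(X)-\langle\nabla\Phi(X),X'-X\rangle\le\frac l2\|X'-X\|^2;
\]

\textup{(iii)} $X-\frac1l\nabla\Phi(X)\in\LO$ for all $X\in\LO$.
\end{assumption}

Condition (iii) says that a gradient step stays in the domain, and it takes the place of the boundary condition in \cite[Assumption~1]{KM}. We do not require $\Phi(X)$ to depend only on the law of $X$. As a result, $F$ need not be geodesically convex, and $F^N$ may be neither convex nor differentiable.

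\begin{lemma}[\textbf{\emph{Properties of lifted objectives}}]\label{lem:lift}
The examples of Section~\ref{sec:problem} satisfy Assumption~\ref{ass:lift}. For $C_f(\cdot,\nu)$ the constants $m,l$ are those of $f$. Under Assumption~\ref{ass:lift}, $F$ is Lipschitz with respect to $W_2$ and has a minimizer $\mu^\star$ with
\begin{equation}\label{eq:growth}
\frac m2W_2^2(\mu,\mu^\star)\le F(\mu)-F^\star\le\frac l2W_2^2(\mu,\mu^\star)\qquad\text{for all }\mu\in\PO .
\end{equation}
\end{lemma}

\section{Macroscopic and single-agent descent}\label{sec:descent}

In this section the objective is the squared distance to an arbitrary $\sigma\in\PO$. Fix $\theta\in(0,1)$ and $\bx\in\Omega^N$. The macroscopic proximal step minimizes $W_2^2(\nu,\sigma)+\frac{1-\theta}{\theta}W_2^2(\nu,\emp_{\bx})$ over all measures $\nu$. It moves each element of mass a fraction $\theta$ of the way to its destination, and it gains $\theta H_\sigma(\bx)$ over standing still. The corresponding gain of agent $i$, per unit of its mass, is
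\[
g_i=\max_{z\in\Omega}\Big\{N\big(H_\sigma(\bx)-H_\sigma(z,\bx_{-i})\big)-\frac{1-\theta}{\theta}|z-x_i|^2\Big\}\ \ge0 .
\]

An agent can gain by moving toward its centroid. It can also gain by a trade: it collects one unit of mass from other agents, moves toward that mass, and repays those agents with proportional shares of its old load. The next lemma quantifies both options.

\begin{lemma}[\textbf{\emph{Gain from an exchange}}]\label{lem:exchange}
Let $\pi$ be an optimal allocation. Then $g_i\ge\theta|b_i-x_i|^2$. Moreover, let $\gamma\le\pi$ be a probability measure on the pairs $(j,y')$ with $j\ne i$, and let $\bar y=\int y'\,d\gamma$. Then
\begin{equation}\label{eq:exchange}
g_i\ge\theta\,|\bar y-x_i|^2-2\int\langle y'-b_i,\,x_j-x_i\rangle\,d\gamma(j,y').
\end{equation}
\end{lemma}

A trade is therefore profitable when nearby agents together serve enough mass at nearly the same distant place. We now show that the mass for which no such trade exists costs little. Let $\mathcal R=\{2^{-n}D:n\ge0\}$, and for a finite set $S$ put
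\[
\Sigma(S)=\sum_{r\in\mathcal R}r^2\,\mathcal N(S,r).
\]

\begin{theorem}[\textbf{\emph{Comparison of the two scales}}]\label{thm:key}
There is an absolute constant $C_0$ such that, for all $\sigma\in\PO$, $\bx\in\Omega^N$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:key}
H_\sigma(\bx)\le\frac{9}{\theta N}\sum_{i=1}^Ng_i+R
\end{equation}
holds with
\begin{equation}\label{eq:R1}
R=C_0\,\theta^{-4}D^2N^{-2/d}.
\end{equation}
For every nonempty finite $S\subset\Omega$ and $\delta\in(0,1]$, it also holds with
\begin{equation}\label{eq:R2}
R=\frac{\delta^2}{N}\sum_{i=1}^N\dist(x_i,S)^2+2\Big(\frac{969}{\theta\delta}\Big)^d\,\frac{\Sigma(S)}{N}.
\end{equation}
\end{theorem}

\begin{proof}
Fix an optimal allocation $\pi$ with support $\Gamma$, and put $u_i=b_i-x_i$. The \emph{cost} of a set of pairs is the integral of $|y-x_i|^2$ over it with respect to $\pi$. The total cost is $NH_\sigma(\bx)$, and pairs with $y=x_i$ can be ignored.

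\emph{Step 1: Grouping the pairs.}
A pair $(i,y)\in\Gamma$ has \emph{scale} $r\in\mathcal R$ if $r/2<|y-x_i|\le r$. Its \emph{midpoint} is $(x_i+y)/2\in\Omega$. Let $\eta=\theta/160$. For each $r$, take a maximal $\eta r$-separated subset of $\Omega$ and partition $\Omega$ into the Borel cells of a nearest-point assignment to this subset. Each cell lies within $\eta r$ of its center. A \emph{group} is a nonempty set consisting of all pairs of one scale whose midpoints lie in one cell of that scale.

If $(i,y)$ and $(j,y')$ lie in a group of scale $r$, then $|(x_j-x_i)+(y'-y)|\le4\eta r$. The two vectors in this sum have a nonnegative inner product by~\eqref{eq:mono}, so
\begin{equation}\label{eq:close}
|x_j-x_i|\le\frac{\theta r}{40},\qquad|y'-y|\le\frac{\theta r}{40}.
\end{equation}
Put $A=(323/\theta)^d$. By comparison of volumes, a ball of radius $tr$ meets at most $(3+2t/\eta)^d$ cells of scale $r$. Hence, for $t\ge1$,
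\begin{equation}\label{eq:count}
\text{at most $At^d$ groups of scale $r$ have a midpoint in a given ball of radius $tr$.}
\end{equation}
Call a group $G$ \emph{heavy} if $\pi(G)\ge2$, and \emph{light} otherwise. A light group of scale $r$ costs at most $2r^2$.

\emph{Step 2: Heavy groups.}
Let $(i,y)$ lie in a heavy group $G$ of scale $r$. We claim that
\begin{equation}\label{eq:heavy}
g_i\ge\theta r^2/8 .
\end{equation}
If $|u_i|\ge r/2$, this follows from $g_i\ge\theta|u_i|^2$. Suppose that $|u_i|<r/2$. The pairs of $G$ that belong to other agents have mass at least one. The normalized restriction $\gamma$ of $\pi$ to them therefore satisfies $\gamma\le\pi$. By~\eqref{eq:close}, we have $|\bar y-x_i|\ge19r/40$, and $|y'-b_i|\le r/40+r+r/2=61r/40$ on $G$. So~\eqref{eq:exchange} gives
\[
g_i\ge\theta r^2\,\frac{19^2-2\cdot61}{40^2}\ge\frac{\theta r^2}{8}.
\]
Thus $|y-x_i|^2\le8g_i/\theta$ on all heavy groups. Since each $\pi_i$ has mass one, the heavy groups together cost at most $\frac8\theta\sum_ig_i$.

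\emph{Step 3: Light groups with many agents near the midpoint.}
For each light group $G$, of scale $r_G$, choose a representative pair and let $c_G$ be its midpoint. Put $K=500A$. Call $G$ \emph{crowded} if $B_{r_G/8}(c_G)$ contains at least $K$ agents, and \emph{sparse} otherwise.

Suppose that $x_j\in B_{r_G/8}(c_G)$, and let $(i,y)$ be the representative. The right side of~\eqref{eq:ball} is at least $r_G^2/16-r_G^2/64$, while $|x_j-x_i|\le5r_G/8$. Therefore $r_G\le\frac{40}{3}|u_j|$. Share the cost of each crowded group equally among the agents in its ball. By~\eqref{eq:count}, an agent is charged by at most $A$ groups of each scale. Since $\sum_{r\in\mathcal R,\,r\le t}r^2\le\frac43t^2$, the crowded groups cost at most
\[
\frac{2A}{K}\cdot\frac43\Big(\frac{40}{3}\Big)^2\sum_j|u_j|^2\le\sum_j|u_j|^2\le\frac1\theta\sum_jg_j .
\]

\emph{Step 4: Sparse groups.}
We first bound the overlap of the balls $B'_G=B_{r_G/16}(c_G)$ of the sparse groups. Fix $p\in\real^d$, and say that a scale $r$ \emph{occurs} if $p\in B'_G$ for some sparse group $G$ of that scale. In that case $B_{r/16}(p)$ contains fewer than $K$ agents. Also, the representative agent of $G$ lies at a distance in $(3r/16,\,9r/16]$ from $p$.

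Let $r_1$ be the largest scale that occurs, if there is one. Each occurring scale $r\le r_1/16$ supplies an agent in $B_{r_1/16}(p)$. A given distance lies in $(3r/16,\,9r/16]$ for at most two scales, so no agent is supplied more than twice. Hence at most $2K+4\le3K$ scales occur. By~\eqref{eq:count}, $p$ lies in at most $3KA$ of the balls $B'_G$.

All these balls lie in one ball of radius $17D/16$. Comparing volumes gives
\[
\sum_{G\text{ sparse}}r_G^d\le3KA\,(17D)^d .
\]
The weights $\pi(G)/N$ are less than $2/N$ and have sum at most one. As $d\ge2$, H\"older's inequality yields
\[
\sum_{G\text{ sparse}}\frac{\pi(G)}{N}r_G^2\le\Big(\sum_{G\text{ sparse}}\frac{\pi(G)}{N}r_G^d\Big)^{2/d}\le\Big(\frac{3000A^2}{N}\Big)^{2/d}(17D)^2 .
\]
This is at most~\eqref{eq:R1} for $C_0=3000\cdot323^4\cdot17^2$. Together with Steps 2 and 3, it proves the first assertion.

\emph{Step 5: The second remainder.}
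We keep Step 2 and estimate the light groups differently. The pairs with $|y-x_i|\le\delta\dist(x_i,S)$ cost at most $\delta^2\sum_i\dist(x_i,S)^2$. Any other pair of scale $r$ has its midpoint within $r/\delta+r/2$ of $S$. These midpoints are covered by $\mathcal N(S,r)$ balls of radius $3r/\delta$. By~\eqref{eq:count}, such pairs lie in at most $A(3/\delta)^d\mathcal N(S,r)$ groups. Each light one among these costs at most $2r^2$, and summing over $r$ gives~\eqref{eq:R2}.
\end{proof}

Inequality~\eqref{eq:key} has the form of the Polyak--\L ojasiewicz inequality in \cite[Corollary~6]{MSS}, with proximal gains in place of the squared gradient. With this change the remainder has the optimal order, and no separation of the agents is needed.

\section{Multi-agent proximal descent}\label{sec:algorithms}

\subsection{The update and its gain}

Fix a step size $\tau>0$. When agent $i$ is active, it moves to any point
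\begin{equation}\label{eq:update}
x_i^+\in\arg\min_{z\in\Omega}\ \frac1{2\tau}|z-x_i|^2+NF^N(z,\bx_{-i}),
\end{equation}
and the other agents stay where they are. The factor $N$ reflects that an agent carries mass $1/N$, and it makes $\tau$ the step size of the macroscopic scheme. In~\cite{KM} this factor is absorbed into the step size, whose admissible range is likewise proportional to $N$.

Let $\Delta_i(\bx)\ge0$ be $NF^N(\bx)$ minus the minimum value in~\eqref{eq:update}, and let $\bar\Delta=\frac1N\sum_i\Delta_i$. These functions are continuous by Lemma~\ref{lem:lift}. An update by agent $i$ satisfies
\begin{equation}\label{eq:decrease}
E(\bx^+)=E(\bx)-\frac1N\Big(\Delta_i(\bx)+\frac1{2\tau}|x_i^+-x_i|^2\Big).
\end{equation}

\begin{definition}[\textbf{\emph{Activation rules and equilibria}}]
Under the \emph{uniform} rule, the active agents are drawn independently and uniformly. Under the \emph{greedy} rule, the active agent has the largest $\Delta_i$. Under the \emph{cyclic} rule, the agents act in a fixed repeating order. A configuration $\bx$ is an \emph{equilibrium} if $\bar\Delta(\bx)=0$, that is, if each $x_i$ solves its own problem~\eqref{eq:update}.
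\end{definition}

The uniform rule describes agents with independent, identical Poisson clocks. From now on,
\[
\theta=\frac{l\tau}{1+l\tau},\qquad\text{so that}\qquad\frac1{2\tau}=\frac l2\cdot\frac{1-\theta}{\theta}.
\]
Theorem~\ref{thm:key} holds for every $\sigma$, so we may take for $\sigma$ the result of a macroscopic gradient step on $F$. This transfers the theorem to general objectives.

\begin{lemma}[\textbf{\emph{Error bound}}]\label{lem:transfer}
Let Assumption~\ref{ass:lift} hold, let $\bx\in\Omega^N$, and let $R$ be given by~\eqref{eq:R1} or~\eqref{eq:R2}. Then
\[
\max\Big\{2mE(\bx),\ \frac{E(\bx)^2}{D^2}\Big\}\le\frac{18\,l}{\theta}\,\bar\Delta(\bx)+l^2R .
\]
\end{lemma}

\subsection{Global convergence}

\begin{theorem}[\textbf{\emph{Global convergence of~\eqref{eq:update}}}]\label{thm:main}
Let $F$ satisfy Assumption~\ref{ass:lift}. Let $N\ge1$, $\tau>0$ and $\bx(0)\in\Omega^N$ be arbitrary, and let $\bx(k)$ be the configuration after $k$ updates under the uniform or the greedy rule.

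\textup{(i)} If $m>0$, then for all $k\ge0$,
\[
\Ex\,E(\bx(k))\le\exp\Big(-\frac{\theta m}{9l}\,\frac kN\Big)E(\bx(0))+\frac{C_0\,l^2D^2}{2m\,\theta^4}\,N^{-2/d}.
\]

\textup{(ii)} For any $m\ge0$ and all $k\ge1$,
\[
\Ex\,E(\bx(k))\le\frac{18\,lD^2}{\theta}\,\frac Nk+\frac{\sqrt{C_0}\,lD^2}{\theta^2}\,N^{-1/d}.
\]
If $\mu^\star$ is the only minimizer of $F$, then $W_2(\emp_{\bx(k)},\mu^\star)\to0$ in probability whenever $N\to\infty$ and $k/N\to\infty$, uniformly in the initial configurations.

\textup{(iii)} At every equilibrium, $E$ is at most the last term in \textup{(ii)}, and at most the last term in \textup{(i)} if $m>0$. Every accumulation point of the iterates is an equilibrium under the greedy and cyclic rules, and almost surely under the uniform rule. If all agents apply~\eqref{eq:update} simultaneously and the iterates converge, their limit is an equilibrium.
\end{theorem}

\begin{proof}
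Write $e_k=\Ex\,E(\bx(k))$, and let $R$ be given by~\eqref{eq:R1}. Under either rule, \eqref{eq:decrease} gives
\begin{equation}\label{eq:recursion}
e_{k+1}\le e_k-\frac1N\,\Ex\,\bar\Delta(\bx(k)).
\end{equation}

(i) Put $a=l^2R/(2m)$. Lemma~\ref{lem:transfer} gives $\bar\Delta\ge\frac{\theta m}{9l}(E-a)$. Hence $e_{k+1}-a\le(1-\frac{\theta m}{9lN})(e_k-a)$, and the bound follows by iteration.

(ii) Put $a=lD\sqrt R$ and $\kappa=\theta/(18lD^2N)$. By Lemma~\ref{lem:transfer} and Jensen's inequality, $e_{j+1}\le e_j-\kappa(e_j^2-a^2)$. We may assume that $e_k>a$. The sequence $e_j$ is nonincreasing, so $s_j=e_j-a$ is positive for $j\le k$. For $j<k$ we then have $s_{j+1}\le s_j-\kappa s_j^2$, and so $1/s_{j+1}\ge1/s_j+\kappa$. Therefore $s_k\le1/(\kappa k)$, which is the stated bound. For the last claim, $F$ is continuous on the compact space $\PO$. So $F-F^\star$ has a positive lower bound outside any neighborhood of a unique minimizer, and Markov's inequality applies.

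(iii) The bounds at equilibria are Lemma~\ref{lem:transfer} with $\bar\Delta=0$. Under the uniform and greedy rules, \eqref{eq:recursion} shows that $\sum_k\bar\Delta(\bx(k))$ has finite expectation. Thus $\bar\Delta(\bx(k))\to0$ almost surely, and $\bar\Delta$ vanishes at every accumulation point by continuity. Under the cyclic rule, \eqref{eq:decrease} shows that both the displacement and the gain of the active agent tend to zero. Each agent is active once in every $N$ updates, so uniform continuity gives $\Delta_i(\bx(k))\to0$ for every $i$. Finally, for a convergent sequence of simultaneous updates, pass to the limit in the inequality that expresses the optimality of $x_i(k+1)$ in~\eqref{eq:update}.
\end{proof}

\begin{remark}[\textbf{\emph{Optimality}}]
Both terms in (i) have the right order in $N$ and $k$. Take $F=W_2^2(\cdot,\mu^\star)$. If $\mu^\star$ has a bounded density and $c$ is small, then $N$ balls of radius $cN^{-1/d}$ carry at most half of its mass. Every configuration then has $E\ge\frac12c^2N^{-2/d}$. If $\mu^\star$ is a Dirac mass, each update multiplies the distance of one agent to it by $1-\theta$. From a common starting point away from the target, order $N\log N$ updates are then needed to reach an error of order $N^{-2/d}$. We do not claim that the constants, the power of $\theta$, or the rate in (ii) are optimal.
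\end{remark}

\begin{remark}[\textbf{\emph{Implementation}}]
Problem~\eqref{eq:update} has only $d$ variables, but it need not be convex, and a local solution is not enough. A finite search is enough. Fix a $DN^{-1/d}$-net of $\Omega$ with at most $3^dN$ points, and let each agent minimize over this net and its current position. The bounds of Lemma~\ref{lem:exchange} come from maximizing a quadratic in $z$ with leading term $-|z|^2/\theta$ and maximizer in $\Omega$. Restricting $z$ to the net lowers them by at most $D^2N^{-2/d}/\theta$. The proof of Theorem~\ref{thm:key} uses the gains only through that lemma. So parts (i) and (ii) of Theorem~\ref{thm:main} hold for the restricted search, with $C_0+9$ in place of $C_0$.
\end{remark}

\subsection{Comparison with optimal deployments}

The order $N^{-2/d}$ is a worst case. A target concentrated near a set of lower dimension can be covered more accurately, and the algorithm takes advantage of this without being modified. For $\beta\in(0,1)$, let
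\[
M_N=\max_{1\le n\le N}(n/N)^\beta E_n^\star .
\]

\begin{lemma}[\textbf{\emph{Covering numbers of optimal deployments}}]\label{lem:chain}
Let Assumption~\ref{ass:lift} hold with $m>0$. There is a measure $\nu\in\PO$ with finite support $S$ such that
\[
W_2^2(\nu,\mu^\star)\le\frac{4M_N}{m},\qquad\Sigma(S)\le\frac43D^2+\frac{C_\beta}{m}NM_N,
\]
where $C_\beta$ depends only on $\beta$.
\end{lemma}

\begin{theorem}[\textbf{\emph{Adaptation to the objective}}]\label{thm:adapt}
In the setting of Theorem~\ref{thm:main}\textup{(i)}, there is a constant $C$, depending only on $d$, $\beta$, $\theta$ and $l/m$, such that
\[
\Ex\,E(\bx(k))\le\exp\Big(-\frac{\theta m}{18l}\,\frac kN\Big)E(\bx(0))+C\Big(M_N+\frac{lD^2}{N}\Big).
\]
The last term also bounds $E$ at every equilibrium. In particular, suppose that $n^\alpha E_n^\star$ has a finite positive limit for some $\alpha\in(0,1)$. Then, for all large $N$, every equilibrium satisfies $E(\bx)\le C'E_N^\star$, where $C'$ depends only on $d$, $\alpha$, $\theta$ and $l/m$.
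\end{theorem}

\begin{proof}
Take $\nu$ and $S$ from Lemma~\ref{lem:chain}. By~\eqref{eq:growth} and the triangle inequality,
\[
\frac1N\sum_i\dist(x_i,S)^2\le W_2^2(\emp_{\bx},\nu)\le\frac4mE(\bx)+\frac8mM_N .
\]
Use~\eqref{eq:R2} with $\delta=m/(2l)$. Then $l^2R\le mE(\bx)+ma$, where $a=C(M_N+lD^2/N)$ for a suitable $C$. Lemma~\ref{lem:transfer} now gives $\bar\Delta\ge\frac{\theta m}{18l}(E-a)$. This proves the bound at equilibria, and with~\eqref{eq:recursion} it proves the bound on the iterates. For the last assertion take $\beta=(1+\alpha)/2$. Then $N^\alpha M_N=\max_{n\le N}(n/N)^{\beta-\alpha}n^\alpha E_n^\star$ has the same limit as $N^\alpha E_N^\star$, and $1/N=o(E_N^\star)$.
\end{proof}

\section{Application to coverage control algorithms}\label{sec:coverage}

We now take $F=W_2^2(\cdot,\mu^\star)$. Then $F^N=H_{\mu^\star}$ is the load-balancing objective of~\cite{Cortes}, and~\eqref{eq:update} is the agent update of \cite[Theorem~5]{KM}. Here $l=m=2$ and $\theta=2\tau/(1+2\tau)$. For an absolutely continuous target and distinct positions, the optimal allocation is given by generalized Voronoi cells of equal mass.

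\begin{theorem}[\textbf{\emph{Coverage at the optimal rate}}]\label{thm:coverage}
For every $\mu^\star\in\PO$, every $\tau>0$ and every initial configuration, the bound~\eqref{eq:headline} holds under the uniform and the greedy rule. If $\mu^\star$ is absolutely continuous, every equilibrium is a generalized centroidal Voronoi configuration. If, in addition, $\mu^\star$ dominates $\lambda>0$ times the uniform probability measure on $\Omega$, then at every equilibrium each cell lies within distance
\[
C\,\theta^{-1}D\,(\lambda N)^{-1/d}
\]
of its agent, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{thm:main}(i). With $\sigma=\mu^\star$ we have $\Delta_i=g_i$. At an equilibrium, Lemma~\ref{lem:exchange} therefore gives $b_i=x_i$ for every optimal allocation. Suppose that $\mu^\star$ is absolutely continuous and $x_i=x_j$ for some $i\ne j$. Bisecting $\pi_i+\pi_j$ by a hyperplane gives an optimal allocation with $b_i\ne b_j$, which is a contradiction. So the positions are distinct and are the centroids of their cells.

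For the last assertion, use the groups from the proof of Theorem~\ref{thm:key}. By~\eqref{eq:heavy}, all of them are light. Let $(i,y)\in\Gamma$ maximize $|y-x_i|$, with value $\rho>0$ and midpoint $c$. By~\eqref{eq:ball}, every agent is at distance at least $\rho/2$ from $c$. Thus any pair $(j,y')\in\Gamma$ with $y'\in B_{\rho/4}(c)$ has $\rho/4\le|y'-x_j|\le\rho$. Its scale $r$ is one of at most three values in $[\rho/4,2\rho)$, and its midpoint is within $3\rho/4\le3r$ of $c$. By~\eqref{eq:count},
\[
N\mu^\star(B_{\rho/4}(c))\le6\cdot3^dA .
\]
The set $\Omega\cap B_{\rho/4}(c)$ contains the image of $\Omega$ under the homothety with center $c$ and ratio $\rho/(4D)$. Hence $\lambda N(\rho/4D)^d\le6\,(969/\theta)^d$, which gives the claim.
\end{proof}

\subsection{Limits of local and simultaneous descent}

The proximal update can leave a local minimum, and this is essential. To show it, we compare with the damped Lloyd iteration
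\begin{equation}\label{eq:lloyd}
x_i(k+1)=(1-t_k)\,x_i(k)+t_k\,b_i(k),\qquad i=1,\dots,N,
\end{equation}
where $t_k\in[0,1]$ and the $b_i(k)$ are the centroids of an optimal allocation at $\bx(k)$. This family contains Lloyd's algorithm and the gradient descent studied in~\cite{MSS}.

\begin{proposition}[\textbf{\emph{Local methods miss the optimal order}}]\label{prop:trap}
Let $\Omega$ be the unit ball.

\textup{(i)} For each $N\ge2$ there is an absolutely continuous target for which $F^N$ has a local minimizer of value at least $1/8$.

\textup{(ii)} For each large $N$ there is an absolutely continuous target with the following property. If the initial positions are independent and uniform, then with probability at least $1-1/N$, every sequence~\eqref{eq:lloyd} satisfies
\[
\inf_kF^N(\bx(k))\ge c_d\,\frac{N^{-2/(d+1)}}{\log N},
\]
where $c_d>0$ depends only on $d$.
\end{proposition}

These targets depend on $N$, but the bound~\eqref{eq:headline} is uniform over targets and applies to them. The next example explains why we let the agents take turns.

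\begin{proposition}[\textbf{\emph{Simultaneous updates can oscillate}}]\label{prop:cycle}
Let $\mu^\star$ be uniform on the unit ball $\Omega$, and let $N=2$. For every $\tau>0$ there are distinct initial positions from which the simultaneous application of~\eqref{eq:update} does not converge.
\end{proposition}

The first assertion of \cite[Theorem~5]{KM} therefore needs a further hypothesis. Its proof uses smoothness of the objective, which fails where two agents meet.

\section{Conclusion}

When agents take turns, the proximal update of~\cite{KM} keeps a fixed fraction of the macroscopic descent until the error is of order $N^{-2/d}$. For objectives with a smooth, strongly convex lift, this gives geometric convergence to the optimal order from every configuration, with no regularity of the target. Our results concern the objective value, the empirical measure and the accumulation points. We do not prove that the positions themselves converge, or that equilibria are local minimizers. It remains open whether the same rates can be reached with limited communication, or in domains with obstacles.

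\appendix

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:lift}}

We first show that, for $Y\in\LO$ with law $\nu$ and any $\mu\in\PO$,
\begin{equation}\label{eq:realize}
\inf_{X\sim\mu}\Ex f(|X-Y|)=C_f(\mu,\nu).
\end{equation}
The inequality $\ge$ is immediate. For the converse, let $\gamma$ be an optimal coupling, and partition $\Omega$ into finitely many Borel sets $Q$ of diameter at most $\varepsilon$. Each event $\{Y\in Q\}$ of positive probability is atomless, so it carries a pair $(X,Y')$ whose conditional law is $\gamma$ conditioned on $\Omega\times Q$. The resulting pair has law $\gamma$ and satisfies $|Y'-Y|\le\varepsilon$. Letting $\varepsilon\to0$ proves~\eqref{eq:realize}.

For $F=C_f(\cdot,\nu)$, take $\Phi(X)=\Ex f(|X-Y|)$ with $Y\sim\nu$ fixed. Then (i) is~\eqref{eq:realize}. The function $z\mapsto f(|z|)$ has a Lipschitz gradient, and almost everywhere its Hessian has eigenvalues $f''(|z|)$ and $f'(|z|)/|z|$. These lie in $[m,l]$, which gives (ii). Since $0\le f'(t)\le lt$, the point $X-\nabla\Phi(X)/l$ lies on the segment from $X$ to $Y$, which gives (iii).

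The attraction term is the case $Y=a$. For the cohesion term, with $0\le w''\le l_w$, take the lift $\iint w(|X(s)-X(t)|)\,ds\,dt$. It satisfies (ii) with constants $0$ and $2l_w$. Its gradient step at $s$ is an average over $t$ of points on the segments from $X(s)$ to $X(t)$, so it satisfies (iii). These two lifts depend only on the law of $X$, so adding them preserves (i). The constants in (ii) add, and the gradient step of the sum is a convex combination of the separate gradient steps.

Now let Assumption~\ref{ass:lift} hold. By (iii), $\|\nabla\Phi\|\le lD$. By (ii), $\Phi$ is then convex and $lD$-Lipschitz. With~\eqref{eq:realize} for $f(t)=t^2$, this shows that $F$ is $lD$-Lipschitz for $W_2$. The set $\LO$ is closed, bounded and convex, so $\Phi$ has a minimizer $X^\star$, and $\Phi(X^\star)=F^\star$. A gradient step from $X^\star$ is feasible and lowers $\Phi$ by at least $\|\nabla\Phi(X^\star)\|^2/(2l)$. Hence $\nabla\Phi(X^\star)=0$. Let $\mu^\star$ be the law of $X^\star$. Applying (ii) at $X^\star$ and taking infima over $X'\sim\mu$ gives~\eqref{eq:growth}. \qed

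\subsection{Proof of Lemma~\ref{lem:exchange}}

Write $z=x_i+v$. If the allocation is unchanged, moving agent $i$ to $z$ lowers the total cost by $2\langle b_i-x_i,v\rangle-|v|^2$. After the penalty, the gain is $2\langle b_i-x_i,v\rangle-|v|^2/\theta$. The choice $v=\theta(b_i-x_i)$ is feasible because $\Omega$ is convex, and it gives the first bound.

For the second, let $\gamma_j\le\pi_j$ be the part of $\gamma$ that belongs to agent $j$, and let $a_j$ be its mass, so that $\sum_{j\ne i}a_j=1$. Define
\[
\pi'_i=\sum_{j\ne i}\gamma_j,\qquad\pi'_j=\pi_j-\gamma_j+a_j\pi_i\quad(j\ne i).
\]
These are probability measures with sum $N\sigma$. Use them at the configuration $(z,\bx_{-i})$. Since $\int(|y-x_j|^2-|y-x_i|^2)\,d\pi_i=|b_i-x_j|^2-|b_i-x_i|^2$, we obtain
\begin{align*}
N\big(H_\sigma(\bx)-H_\sigma(z,\bx_{-i})\big)
&\ge\int\big(|y'-x_j|^2-|y'-z|^2-|b_i-x_j|^2+|b_i-x_i|^2\big)\,d\gamma\\
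&=2\langle\bar y-x_i,v\rangle-|v|^2-2\int\langle y'-b_i,\,x_j-x_i\rangle\,d\gamma .
\end{align*}
Subtract the penalty and take $v=\theta(\bar y-x_i)$, which is again feasible. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Given $\varepsilon>0$, choose $X\sim\emp_{\bx}$ with $\Phi(X)\le F^N(\bx)+\varepsilon$. Let $Y=X-\nabla\Phi(X)/l$, and let $\sigma\in\PO$ be its law. The upper bound in Assumption~\ref{ass:lift}(ii) can be written as
\[
\Phi(X')\le\Phi(X)-\frac l2\|X-Y\|^2+\frac l2\|X'-Y\|^2 .
\]
Taking the infimum over $X'\sim\emp_{\bx'}$ and using~\eqref{eq:realize}, we get, for every $\bx'\in\Omega^N$,
\begin{equation}\label{eq:majorant}
F^N(\bx')\le F^N(\bx)+\varepsilon-\frac l2\|X-Y\|^2+\frac l2H_\sigma(\bx').
\end{equation}
Since $\|X-Y\|^2\ge H_\sigma(\bx)$, the choices $\bx'=(z,\bx_{-i})$ show that $\Delta_i(\bx)\ge\frac l2g_i-N\varepsilon$. The choice $\bx'=\bx$ in~\eqref{eq:majorant}, followed by Theorem~\ref{thm:key}, gives
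\[
\|\nabla\Phi(X)\|^2=l^2\|X-Y\|^2\le l^2H_\sigma(\bx)+2l\varepsilon\le\frac{18\,l}{\theta}\big(\bar\Delta(\bx)+N\varepsilon\big)+l^2R+2l\varepsilon .
\]
On the other hand, with $X^\star$ a minimizer of $\Phi$,
\[
E(\bx)\le\Phi(X)-\Phi(X^\star)\le\langle\nabla\Phi(X),X-X^\star\rangle-\frac m2\|X-X^\star\|^2 .
\]
As $\|X-X^\star\|\le D$, both $2mE(\bx)$ and $E(\bx)^2/D^2$ are at most $\|\nabla\Phi(X)\|^2$. The remainder $R$ does not depend on $\sigma$, so we may let $\varepsilon\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

Let $J=\lfloor\log_2N\rfloor$. For $0\le j\le J$, let $\nu_j$ be the empirical measure of an optimal configuration of $2^j$ agents, and let $S_j$ be its support. By~\eqref{eq:growth} and $N<2^{J+1}$,
\[
W_2^2(\nu_j,\mu^\star)\le\frac2mE^\star_{2^j}\le\frac4m\,2^{\beta(J-j)}M_N .
\]
Take $\nu=\nu_J$ and $S=S_J$, which gives the first bound.

Put $q=2^{-(1-\beta)/3}$. Each point of $S_j$ has $\nu_j$-mass at least $2^{-j}$. So, for $1\le j\le J$, the triangle inequality gives
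\[
\sum_{z\in S_j}\dist(z,S_{j-1})^2\le2^jW_2^2(\nu_j,\nu_{j-1})\le\frac{24}{m}\,q^{3(J-j)}NM_N .
\]
Let $a_j=(1-q)q^{J-j}$, so that $\sum_ja_j\le1$. For $r\in\mathcal R$, let $T_r$ consist of the single point of $S_0$ and of all $z\in S_j$, $1\le j\le J$, with $\dist(z,S_{j-1})>a_jr$. Starting from a point of $S_J$, move repeatedly to a nearest point of the preceding set until $T_r$ is reached. The distance travelled is at most $\sum_ja_jr\le r$. Hence $\mathcal N(S,r)\le\#T_r$. Summing over the scales gives
\[
\Sigma(S)\le\frac43D^2+\frac43\sum_{j=1}^Ja_j^{-2}\sum_{z\in S_j}\dist(z,S_{j-1})^2\le\frac43D^2+\frac{32}{m(1-q)^3}NM_N ,
\]
which is the second bound. \qed

\section{Proof of Proposition~\ref{prop:trap}}

\emph{The target.}
Let $e_1,\dots,e_n$ be distinct unit vectors, with $n\le N$, and put $e_0=0$. Choose $\omega\in(0,1]$ such that $\langle e_j,e_k\rangle\le1-\omega$ for $j\ne k$, and set $\delta=\omega/20$. Let $U_j$ be the uniform probability measure on $\Omega\cap B_\delta(e_j)$. These sets are disjoint. Define
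\[
\mu^\star=\Big(1-\frac{n}{2N}\Big)U_0+\frac1{2N}\sum_{j=1}^nU_j
\]
and the compact convex set
\[
\mathcal T=\big\{\bx\in\Omega^N:\langle x_j-x_i,e_j\rangle\ge\omega/4\text{ for all }1\le j\le n\text{ and }i\ne j\big\}.
\]

\emph{Optimal allocations on $\mathcal T$.}
We claim that, for $\bx\in\mathcal T$ and $1\le j\le n$, every optimal allocation gives all the mass in $B_\delta(e_j)$ to agent $j$. Suppose instead that $y_1\in\supp\pi_{j_0}\cap B_\delta(e_{j_1})$, with $j_1\ge1$ and $j_0\ne j_1$. For $1\le j\le n$, the ball about $e_j$ can supply only half the load of agent $j$. So, as long as $j_s\ge1$, we can choose
\[
y_{s+1}\in\supp\pi_{j_s}\cap B_\delta(e_{j_{s+1}}),\qquad j_{s+1}\ne j_s .
\]
If $j_s\ge1$, passing $y_s$ from agent $j_{s-1}$ to agent $j_s$ raises its product with the position of its agent by $\langle x_{j_s}-x_{j_{s-1}},y_s\rangle\ge\omega/4-2\delta=3\delta$.

If the sequence $j_1,j_2,\dots$ repeats an index, the transfers between the two occurrences form a cycle with positive gain. Otherwise $j_{s+1}=0$ for some $s\ge1$. We then transfer $y_1,\dots,y_s$ and close the cycle by passing $y_{s+1}$ to agent $j_0$, which loses at most $2\delta$. Both cases contradict cyclical monotonicity, and the claim follows.

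Thus each agent $j\le n$ has half its load within $\delta$ of $e_j$ and half within $\delta$ of the origin. Its cost is at least $(1-2\delta)^2/4\ge1/8$, so
\[
F^N\ge\frac{n}{8N}\quad\text{on }\mathcal T .
\]
Moreover, $|b_j-e_j/2|\le\delta$ for $j\le n$, and $|b_i|\le\delta$ for $i>n$. Hence $\langle b_j-b_i,e_j\rangle\ge\omega/2-2\delta>\omega/4$ for $j\le n$ and $i\ne j$. The configuration of centroids therefore lies in the interior of $\mathcal T$ relative to $\Omega^N$. By convexity, $\mathcal T$ is invariant under~\eqref{eq:lloyd}.

\emph{Part \textup{(i)}.}
Take $n=N$. The set $\mathcal T$ contains $(e_1,\dots,e_N)$, so $F^N$ has a minimizer on it. Replacing this minimizer by its centroids does not increase $F^N$. The result is a minimizer in the relative interior of $\mathcal T$, and so a local minimizer on $\Omega^N$.

\emph{Part \textup{(ii)}.}
Choose $\varepsilon$ so that a cap $\{x\in\Omega:\langle x,e\rangle>1-\varepsilon\}$, with $|e|=1$, has uniform probability $2\log N/N$. The volume of such a cap is of order $\varepsilon^{(d+1)/2}$, and the cap lies within $\sqrt{2\varepsilon}$ of $e$. We can therefore choose $n$ disjoint caps, with directions $e_1,\dots,e_n$ and
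\[
c_d\Big(\frac{N}{\log N}\Big)^{\frac{d-1}{d+1}}\le n\le\frac N2 .
\]
With probability at least $1-nN^{-2}\ge1-1/(2N)$, every cap contains an agent. The agents that maximize $\langle\cdot,e_j\rangle$ are then distinct for distinct $j$, and almost surely each maximum is strict. So there is a deterministic $\omega>0$ such that, with probability at least $1-1/N$, the initial configuration lies in $\mathcal T$ after relabeling. All iterates then stay in $\mathcal T$, where $F^N\ge n/(8N)$. This implies the stated bound, after adjusting $c_d$. \qed

\section{Proof of Proposition~\ref{prop:cycle}}

Let $p$ be the distance from the origin to the centroid of a half-ball. For two agents, some division into half-balls is optimal, so
\[
2F^2(x_1,x_2)=\min_{|e|=1}\big(|x_1-pe|^2+|x_2+pe|^2\big)+\text{const}.
\]
In problem~\eqref{eq:update} for agent 1, minimize first over $z$. This gives $z=(1-\theta)x_1+\theta pe$ and leaves $(1-\theta)|x_1-pe|^2+|x_2+pe|^2$. The unique optimal $e$ is the direction of $(1-\theta)x_1-x_2$, provided that this vector is nonzero. The same holds for agent 2 with the indices exchanged.

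Fix a unit vector $e_1$, let $a=\theta p/(2-\theta)$, and let $0<s<\theta a/2$. At the positions $(a\pm s)e_1$, both agents select $e=-e_1$. They move to $(-a\pm(1-\theta)s)e_1$. By symmetry, the next update takes them to $(a\pm(1-\theta)^2s)e_1$. The midpoint of the two agents therefore alternates between $ae_1$ and $-ae_1$ forever. \qed

\end{document}
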